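\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Exactly Truthful Forecaster Selection via Differential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasters who compete to be selected can gain by misreporting their beliefs. The known mechanisms that remove this incentive need at least of order $N\log N$ events to find a good forecaster among $N$, while $O(\log N)$ events suffice if truthfulness is only approximate. We close this gap. We give an exactly truthful mechanism that selects an $\epsilon$-optimal forecaster with probability $1-\delta$ from $O(\log(N/\delta)/\epsilon^2)$ events. The dependence on $N$ and $\epsilon$ is optimal even without incentives. In the online version, where experts care about being selected in all future rounds, we give an exactly truthful polynomial-time algorithm with regret $O(\log N\sqrt{T\log T})$, improving on $\tilde O(\sqrt{NT})$. Both results use differential privacy as a notion of stability, following Abernethy, Jung, Lee, McMillan and Tewari. Stability in max-divergence makes each forecaster's incentive error proportional to a small probability, so the errors of all $N$ forecasters can be cancelled at little cost.
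\end{abstract}

\section{Introduction}

A proper scoring rule makes honesty optimal for a forecaster who is paid her score. In forecasting tournaments and machine learning contests, however, only the winner is rewarded, and a forecaster can improve her chances by distorting her reports \cite{lw}. The same difficulty arises in online learning when experts want to be the one whom the learner follows \cite{freeman}.

Witkowski et al.\ \cite{elf} designed a truthful competition, the Event-Lotteries Forecaster selection mechanism (ELF). Frongillo, Gomez, Thilagar and Waggoner \cite{fgtw} showed that ELF needs $\Theta(N\log N)$ events at constant accuracy. They also showed that exponential weights needs only $O(\log N/\epsilon^2)$ events, but it is only approximately truthful. They left open whether an \emph{exactly} truthful mechanism can be as efficient. The online problem has a similar gap. Regret $O(\sqrt{T\log N})$ is known when experts look one round ahead \cite{freeman} or when truthfulness is approximate \cite{fgtw}. Under exact truthfulness for non-myopic experts, the best bound we know of is $\tilde O(\sqrt{NT})$, due to Komiyama, Mehta and Mortazavi \cite{kmm}.

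In this paper, we approach both problems through the differential privacy (DP) lens of Abernethy et al.\ \cite{lens}. They observed that if consecutive distributions of a learner are close in max-divergence, then the error of one step is proportional to the loss of that step. This turns bounds in terms of the horizon into bounds in terms of the best loss. We apply the same principle to incentives. Our mechanisms can spend only a small total probability on correcting incentives, and $N$ forecasters must share it. An additive bound on each forecaster's error therefore costs a factor $N$, and multiplicative bounds let us avoid that factor. Privacy itself is not a goal.

DP has been a source of approximate truthfulness since McSherry and Talwar \cite{mt}. Nissim, Smorodinsky and Tennenholtz \cite{nst} obtain exact truthfulness for discrete types by mixing in a strictly truthful mechanism. Mixing alone is not enough for probabilistic forecasts: a small lie can have a first-order benefit, while a smooth proper score penalizes it only at second order. Our contributions are as follows.
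\begin{itemize}
\item A \emph{key lemma} that uses differential stability to cancel the first-order benefit with very small transfers (Lemma~\ref{lem:key}).
\item An \emph{exactly truthful competition with $O(\log(N/\delta)/\epsilon^2)$ events} (Theorem~\ref{thm:main}). This settles the question of \cite{fgtw} in their model.
\item A \emph{higher-order form of differential consistency} (Proposition~\ref{prop:dc}), which lets us make exponential weights almost affine in each loss vector (Lemma~\ref{lem:affine}).
\item An \emph{exactly truthful online algorithm with regret $O(\log N\sqrt{T\log T})$} (Theorem~\ref{thm:online}). It also gives a polynomial-time competition that is truthful in a stronger sense and uses $\tilde O(\log^2N/\epsilon^2)$ events (Corollary~\ref{cor:robust}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and $a_{1:t}=(a_1,\dots,a_t)$, and $\e_i$ is a standard basis vector. The derivative in direction $v$ is $\partial_v$. For a measure $\mu$ and a function $f$ on a finite set, $\mu(f)=\sum_z\mu(z)f(z)$. Throughout, $N,T\ge2$. All proofs are in the appendix.

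\subsection{Forecaster selection}

There are $N$ forecasters and $T$ binary events with outcomes $y\in\{0,1\}^T$. Forecaster $i$ has a belief $p_i\in[0,1]^T$ and submits a report $r_i\in[0,1]^T$. Let $R$ be the matrix of reports and $R_{-i}$ the reports of everyone but $i$. A \emph{mechanism} maps $(R,y)$ to a distribution $M(R,y)$ on $[N]$, from which one winner is drawn. Each forecaster wants to maximize her probability of winning. We write $y\sim p$ when the $y_t$ are independent with means $p_t$.

\begin{definition}[Truthfulness]
A mechanism is \emph{truthful} if for all $i$, $R_{-i}$, $p$ and $r\ne p$,
\[
\EE_{y\sim p}\,M_i(p,R_{-i},y)>\EE_{y\sim p}\,M_i(r,R_{-i},y).
\]
It is \emph{robustly truthful} if this also holds in expectation for random $R_{-i}$, provided that the pairs $(y_t,R_{-i,t})$ are independent across $t$ and $\PP(y_t=1)=p_t$.
\end{definition}

The first notion is strict dominant-strategy truthfulness in the model of \cite{fgtw}. The second lets a forecaster believe that her rivals' reports on an event are correlated with its outcome. Its hypothesis is known as \emph{belief independence} \cite{elf,kmm}.

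In the \emph{competition setting}, $y\sim\theta$ for an unknown $\theta\in[0,1]^T$. Let $\err_i=\|p_i-\theta\|_2^2/T$. Forecaster $i$ is \emph{$\epsilon$-optimal} if $\err_i\le\min_j\err_j+\epsilon$. A mechanism is \emph{$(\epsilon,\delta)$-accurate} if, for all $\theta$ and all truthfully reported beliefs, its winner is $\epsilon$-optimal with probability at least $1-\delta$.

In the \emph{online setting}, the reports and outcome of event $t$ arrive in round $t$. The losses are $\ell_{t,i}=(r_{i,t}-y_t)^2$, and we put $L_t=\sum_{s\le t}\ell_s$ and $L_T^*=\min_iL_{T,i}$. In round $t$ the learner selects a forecaster from a distribution $M(\ell_{1:t-1})$. Its regret is
\[
\textstyle\sum_{t=1}^T\langle\ell_t,M(\ell_{1:t-1})\rangle-L_T^*.
\]
A forecaster may choose each report as a function of the past. The learner is \emph{non-myopically truthful} if the following holds under belief independence, for every $i$ and $t$. Honest reporting gives a strictly larger value of $\EE M_i(\ell_{1:t})$ than any strategy that deviates with positive probability in rounds $1,\dots,t$. Honesty then maximizes every nonnegative combination of a forecaster's selection probabilities.

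\subsection{Stability notions from differential privacy}

The max-divergence is $D_\infty(P,Q)=\sup_B\log(P(B)/Q(B))$. If it is at most $a$, then $P(f)\le e^aQ(f)$ for every $f\ge0$. A learner is \emph{one-step differentially stable} if its consecutive distributions are close in this divergence \cite{lens}. We use two stable objects.

The first is \emph{randomized response} \cite{warner}. Given $m$ outcomes, replace each $y_t$ independently by $z_t\in\{-\frac12,\frac32\}$ with $\PP(z_t=\frac32\mid y_t)=\frac14+\frac{y_t}2$. Let $\Omega=\{-\frac12,\frac32\}^m$, and let $\nu_p$ be the law of $z$ when $y\sim p$. This is a product measure with mean $p$, and
\begin{equation}
\label{eq:ratio}
\frac{\nu_p(z)}{\nu_r(z)}=\prod_{t=1}^m\bigl(1+(p_t-r_t)s_t(z)\bigr),
\qquad
s_t(z)=\begin{cases}1/(r_t+\frac12)&\text{if }z_t=\frac32,\\ -1/(\frac32-r_t)&\text{if }z_t=-\frac12.\end{cases}
\end{equation}
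Since $|s_t|\le2$, we have $D_\infty(\nu_p,\nu_r)\le2\|p-r\|_1$.

The second is \emph{exponential weights}, with potential and gradient
\[
\Phi(L)=-\frac1\eta\log\sum_je^{-\eta L_j},\qquad \pi(L)=\nabla\Phi(L).
\]
For $v\ge0$, the distributions $\pi(L)$ and $\pi(L\pm v)$ are within $\eta\|v\|_\infty$ in max-divergence, in both directions. Hence $w_i=\min(\pi_i,1-\pi_i)$ satisfies
\begin{equation}
\label{eq:onestep}
w_i(L\pm v)\le e^{\eta\|v\|_\infty}w_i(L).
\end{equation}
Differential consistency \cite{alt,lens} bounds a first derivative of $\pi_i$ in terms of $\pi_i$ itself. We need such a bound at every order.

\begin{proposition}[Higher-order differential consistency]
\label{prop:dc}
For $q\ge1$ and nonnegative $v_1,\dots,v_q\in\RR^N$,
\[
|\partial_{v_1}\cdots\partial_{v_q}\pi_i|\le w_i\,q!\,\eta^q\prod_a\|v_a\|_\infty,
\qquad
|\partial_{v_1}\cdots\partial_{v_q}\Phi|\le\frac1\eta\,q!\,\eta^q\prod_a\|v_a\|_\infty.
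\]
\end{proposition}

\section{Competition setting}
\label{sec:comp}

We first state a lemma that turns a nearly truthful rule into an exactly truthful one. We then construct a rule to which it applies, and finally make the winning probabilities sum to one. Proofs appear in Appendix~\ref{app:comp}.

\subsection{Key lemma}

Consider one forecaster and fix the other reports. Let $P_r(z)$ be her probability of winning when she reports $r$ and the randomized outcomes are $z$. We compare $P_r$ with a \emph{fictitious} rule $Q_r$ under which honesty is optimal. The fictitious rules of different forecasters need not be jointly feasible.

\begin{lemma}
\label{lem:key}
Let $P_r,Q_r:\Omega\to[0,1]$ for $r\in[0,1]^m$, let $U(p)=\nu_p(Q_p)$, and let $\zeta>0$. Suppose that for all $p,r\in[0,1]^m$,
\[
\text{\rm(i) }\ \nu_p(Q_r)\le U(p),\qquad
\text{\rm(ii) }\ \nu_p(P_r)\le U(p)+\zeta,\qquad
\text{\rm(iii) }\ \nu_r(|P_r-Q_r|)\le\zeta.
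\]
Let $h_r$ be the first-order Taylor polynomial of $p\mapsto\nu_p(P_r-Q_r)$ at $p=r$, and define the transfer
\begin{equation}
\label{eq:transfer}
c_r(z)=34m^2\zeta-h_r(z)-13m\zeta\|z-r\|_2^2.
\end{equation}
Then $0\le c_r\le40m^2\zeta$ on $\Omega$, and for every $p$ the map $r\mapsto\nu_p(P_r+c_r)$ is uniquely maximized at $r=p$.
\end{lemma}

Stability enters as it does in the key lemma of \cite{lens}. For arbitrary bounded rules the Taylor remainder would be of order $\|p-r\|_1^2$. Since $\nu_p$ is multiplicatively close to $\nu_r$, the remainder here also carries the factor $\zeta$ from (iii). The lemma assumes no continuity of $P_r$ in $r$, which allows the greedy construction below.

\subsection{Selection by sequential tests}

In Algorithm~\ref{alg:tests}, each forecaster in turn claims a set of outcomes. She may claim any set whose overlap with the earlier claims is improbable according to the owners of those claims. The mechanism picks the set that is best for her according to her report. This is a Neyman--Pearson test, so honesty is optimal for this choice.

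Her claim can be overridden by a later claim or by her own poor performance. She regards both as very unlikely. The performance requirement makes the rule accurate even when all the forecasters' beliefs are wrong.

\begin{algorithm}[ht]
\caption{Sequential tests for $n$ forecasters and $m$ events}
\label{alg:tests}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Reports $r_1,\dots,r_n\in[0,1]^m$, outcomes $z\in\Omega$, margin $0<\Delta\le m/2$. Set $\xi=e^{-\Delta/4}$.
\FOR{$i=1$ to $n$}
\STATE \textbf{Price:} Let $\mu_i$ be the measure $\sum_{j<i}\phi_j\,\nu_{r_j}$ on $\Omega$.
\STATE \textbf{Test:} Let $\phi_i$ maximize $\nu_{r_i}(\phi)$ over all $\phi:\Omega\to[0,1]$ with $\mu_i(\phi)\le\xi$.
\ENDFOR
\STATE \textbf{Eligibility:} Call $i$ eligible if $\|r_i-z\|_2^2\le\min_j\|r_j-z\|_2^2+\Delta$.
\STATE \textbf{Claims:} Each eligible $i$ independently becomes a claimant with probability $\phi_i(z)$.
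\STATE \textbf{Output:} The last claimant or, if there is none, the first minimizer of $\|r_j-z\|_2^2$.
\end{algorithmic}
\end{algorithm}

Step 4 is a fractional knapsack problem. We solve it greedily with a fixed tie-breaking rule, so $\phi_i$ lies strictly between $0$ and $1$ at no more than one point of $\Omega$.

\begin{proposition}[Sequential tests are nearly truthful]
\label{prop:tests}
Fix $i$ and the other reports. When $r_i=r$, let $P_r(z)$ be the probability that Algorithm~\ref{alg:tests} outputs $i$, and let $Q_r=\phi_i$. Then the hypotheses of Lemma~\ref{lem:key} hold with $\zeta=5n^2e^{-\Delta/4}$.
\end{proposition}

\subsection{Optimal truthful competition}

The transfers do not sum to a constant. A standard remedy is to exclude one participant and give her the remainder \cite{faltings}. Excluding a random forecaster would discard the best one with probability $1/N$, which may exceed $\delta$. Algorithm~\ref{alg:comp} instead excludes the loser of a duel held on separate events, and a bonus ensures that both duelists prefer to win. The duel converts scores into lotteries, as ELF does \cite{elf}.

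\begin{algorithm}[ht]
\caption{Truthful forecasting competition}
\label{alg:comp}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $m\le T/3$, $\Delta=\epsilon m/4$, $\gamma=\delta/4$.
\STATE \textbf{Split:} Draw disjoint sets $A_1,A_2,B\subseteq[T]$ of size $m$ uniformly at random.
\STATE \textbf{Duel:} For $j\in\{1,2\}$, let $K_j$ be a sum of independent Bernoulli variables with means $(r_{j,t}-y_t)^2$, $t\in A_j$. Let $a$ be the duelist with the smaller sum and $b$ the other. Break ties by a fair coin.
\STATE \textbf{Tests:} Apply randomized response to the outcomes in $B$ to get $z$. Let $P(z)$ be the output distribution of Algorithm~\ref{alg:tests} on the forecasters $[N]\setminus\{b\}$ and the events $B$.
\STATE \textbf{Transfers:} For $i\ne b$, let $c_i(z)$ be the transfer \eqref{eq:transfer} for the rules in Proposition~\ref{prop:tests}.
\STATE \textbf{Output:} Select each $i\ne b$ with probability $(1-3\gamma)(P_i(z)+c_i(z))+2\gamma\ind\{i=a\}$. Select $b$ with the remaining probability.
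\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal event complexity with exact truthfulness]
\label{thm:main}
There is a universal constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$, $m=\lceil C\log(N/\delta)/\epsilon^2\rceil$ and $T\ge3m$. Then Algorithm~\ref{alg:comp} is a truthful, $(\epsilon,\delta)$-accurate mechanism.
\end{theorem}

For a small constant $\delta$, every $(\epsilon,\delta)$-accurate mechanism needs $\Omega(\log N/\epsilon^2)$ events, truthful or not \cite{fgtw}. Exact truthfulness therefore costs only a constant factor. To the best of our knowledge, no exactly truthful mechanism was known to need fewer than linearly many events in $N$.

The mechanism has two limitations. It enumerates $\Omega$, so its running time is polynomial in $N/\delta$ only for fixed $\epsilon$. We also do not claim that it is robustly truthful. Corollary~\ref{cor:robust} removes both limitations at the price of further logarithmic factors.

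\section{Online setting}
\label{sec:online}

Exponential weights is not truthful because the value to forecaster $i$ of a smaller loss in round $t$ depends on the whole vector $\ell_t$, and hence on $y_t$. This dependence would vanish if the selection probabilities were affine in $\ell_t$. We first make them almost affine and then remove the remaining error. Proofs appear in Appendix~\ref{app:online}.

\subsection{From differential consistency to an almost affine potential}

For $v\in\RR^N$, define an operator on smooth functions by
\[
\mathcal{C}_vf(L)=f(L-v)+\partial_vf(L-v)-f(L).
\]
Adding $\mathcal C_vf$ to $f$ replaces the value at $L$ by its linearization from $L-v$. These operators commute with each other and with derivatives.

Let $V=(v_1,\dots,v_t)$ and $L=\sum_sv_s$, and write $\mathcal C_A=\prod_{s\in A}\mathcal C_{v_s}$. The full sum $\sum_{A\subseteq[t]}\mathcal C_Af(L)$ is affine in each $v_s$, but its high-order terms can be very large. We truncate it at order $k$:
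\[
\Psi(V)=\sum_{A\subseteq[t],\,|A|\le k}\mathcal C_A\Phi(L),
\qquad
G_i(V)=\sum_{A\subseteq[t],\,|A|\le k}\mathcal C_A\pi_i(L).
\]
Thus $G$ is a gradient-based prediction rule, in the sense of \cite{alt,lens}, for a potential that depends on the past. Potentials that are affine in each round go back to Cover's work on binary prediction \cite{cover}. Given $\gamma\in(0,\frac12]$, we set
\begin{equation}
\label{eq:params}
k=\lceil\log_2(5T/\gamma)\rceil,\qquad \kappa=2^{-k},\qquad \eta=\frac1{40\sqrt{(k+1)T}}.
\end{equation}

\begin{lemma}
\label{lem:affine}
Let $t\le T$ and $v_1,\dots,v_t\in[0,3]^N$. Then the following hold.
\begin{enumerate}
\item $G(V)$ is a probability vector, and $|G_i(V)-\pi_i(L)|\le w_i(L)/99$.
\item Fix all vectors except $v_s$. Then $G_i(V)$ is an affine function of $v_s$ plus a remainder of absolute value at most $\kappa\,\pi_i(L)/(3T)$.
\item Fix all vectors except $v_s$, and let $v_s=x\e_i$. Then $G_i(V)$ is strictly decreasing in $x\in[0,3]$.
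\item For all $\ell_1,\dots,\ell_T\in[0,1]^N$, we have $\sum_t\langle\ell_t,G(\ell_{1:t-1})\rangle\le L_T^*+(1+\log N)/\eta$.
\end{enumerate}
\end{lemma}

\subsection{Truthful learning with non-myopic experts}

To compute the probability of forecaster $i\ge2$, Algorithm~\ref{alg:online} replaces each loss vector by an unbiased estimate in which her loss never appears together with anyone else's. By Part 2 of Lemma~\ref{lem:affine}, this hardly changes $G_i$. Forecaster $1$ receives the remaining probability, so her loss is separated in the same way.

\begin{algorithm}[ht]
\caption{Truthful selection rule $M(\ell_{1:t})$, for $0\le t\le T$}
\label{alg:online}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\gamma\in(0,\frac12]$, and $k,\eta$ from \eqref{eq:params}.
\FOR{$i=2$ to $N$}
\STATE \textbf{Estimation:} Let $V^{(i)}=(v_1,\dots,v_t)$ consist of independent vectors with
\[
v_s=\begin{cases}
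3(\ell_s-\ell_{s,1}\e_1-\ell_{s,i}\e_i)&\text{with probability }1/3,\\
3\e_i&\text{with probability }\ell_{s,i}/3,\\
3\e_1&\text{with probability }\ell_{s,1}/3,\\
0&\text{otherwise.}
\end{cases}
\]
\STATE \textbf{Averaging:} $\bar G_i=\EE\,G_i(V^{(i)})$.
\ENDFOR
\STATE \textbf{Remainder:} $\bar G_1=1-\sum_{i\ge2}\bar G_i$.
\STATE \textbf{Output:} $M(\ell_{1:t})=(1-\gamma)\bar G+\gamma\bigl[(1-\frac{L_{t,1}}{2T})\e_1+\frac{L_{t,1}}{2T}\e_2\bigr]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret with exact truthfulness]
\label{thm:online}
Algorithm~\ref{alg:online} outputs a probability vector and has the following properties.
\begin{enumerate}
\item It is non-myopically truthful.
\item On every sequence of reports and outcomes, its regret is at most $(1+\log N)/\eta+2\gamma T$. For $\gamma=1/T$ this is $O(\log N\sqrt{T\log T})$.
\item An exact sample from $M(\ell_{1:t})$ can be drawn in expected time $\mathrm{poly}(N,T,1/\gamma)$, counting real arithmetic operations, exponentials and biased coin flips at unit cost.
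\end{enumerate}
\end{theorem}

The truthfulness guarantee is of the same kind as that of \cite{kmm}, whose algorithm is an online version of ELF. The dependence of the regret on $N$ drops from $\sqrt N$ to $\log N$. Our bound exceeds the non-strategic optimum by a factor of order $\sqrt{\log N\log T}$, and we do not know whether any of this factor is necessary.

\begin{corollary}[Robustly truthful competition]
\label{cor:robust}
Let $\epsilon,\delta\in(0,1)$ and $\gamma=\delta/8$. Drawing the winner from $M(\ell_{1:T})$ is robustly truthful and takes expected time $\mathrm{poly}(N,T,1/\delta)$. It is $(\epsilon,\delta)$-accurate whenever $T\ge C\epsilon^{-2}\log^2(N/\delta)\log(T/\delta)$, where $C$ is a universal constant.
\end{corollary}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:dc}]
We have $\partial_v\pi_j=\eta\pi_j(\langle\pi,v\rangle-v_j)$. By the product rule,
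\[
\partial_v(\pi_{j_0}\cdots\pi_{j_{a-1}})=\eta\sum_{j_a\in[N]}\pi_{j_0}\cdots\pi_{j_a}\sum_{b=0}^{a-1}(v_{j_a}-v_{j_b}).
\]
Let $J_0=i$, and let $J_1,\dots,J_q$ be independent with law $\pi$. Induction on $q$ gives
\[
\partial_{v_1}\cdots\partial_{v_q}\pi_i=\eta^q\,\pi_i\,\EE\prod_{a=1}^q\sum_{b=0}^{a-1}(v_{a,J_a}-v_{a,J_b}).
\]
Since $v_a\ge0$, the $a$th factor has absolute value at most $a\|v_a\|_\infty$. This proves the first bound with $\pi_i$ in place of $w_i$. Applying that bound to each term of $\pi_i=1-\sum_{j\ne i}\pi_j$ proves it with $1-\pi_i$ as well.

For the second bound, write $\partial_{v_1}\Phi=\sum_iv_{1,i}\pi_i$, apply the other $q-1$ derivatives to each term, and use $\sum_i\pi_i=1$.
\end{proof}

\section{Proofs for Section~\ref{sec:comp}}
\label{app:comp}

\subsection{Key lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:ratio}, for every $x\in\RR^m$,
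\[
h_r(x)=\nu_r\Bigl((P_r-Q_r)\Bigl(1+\sum_t(x_t-r_t)s_t\Bigr)\Bigr).
\]
Hence (iii) gives $|h_r(x)|\le\zeta(1+2\|x-r\|_1)$. For $z\in\Omega$ we have $|z_t-r_t|\le\frac32$. Therefore $|h_r(z)|\le4m^2\zeta$ and $13m\zeta\|z-r\|_2^2\le30m^2\zeta$, which proves the bounds on $c_r$.

Let $d=\|p-r\|_1$. We claim that
\begin{equation}
\label{eq:second}
\nu_p(P_r)-h_r(p)\le U(p)+12\zeta d^2.
\end{equation}
If $d\le\frac12$, expanding the product in \eqref{eq:ratio} gives
\[
|\nu_p(P_r-Q_r)-h_r(p)|\le\nu_r(|P_r-Q_r|)\,(e^{2d}-1-2d)\le4\zeta d^2,
\]
and \eqref{eq:second} follows from (i). If $d>\frac12$, then by (ii) the left side of \eqref{eq:second} is at most $U(p)+\zeta(2+2d)\le U(p)+12\zeta d^2$. At $r=p$, the two sides of \eqref{eq:second} are equal.

Since $h_r$ is affine and $\nu_p$ has mean $p$, we have $\nu_p(h_r)=h_r(p)$. Also, under $\nu_p$,
\[
\EE\|z-r\|_2^2=\|p-r\|_2^2+\EE\|z-p\|_2^2.
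\]
Using $d^2\le m\|p-r\|_2^2$, we conclude that
\[
\nu_p(P_r+c_r)-\nu_p(P_p+c_p)\le12\zeta d^2-13m\zeta\|p-r\|_2^2\le-m\zeta\|p-r\|_2^2.\qedhere
\]
\end{proof}

\subsection{Selection by sequential tests}

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Let $E_j\subseteq\Omega$ be the set on which $j$ is eligible. Then $\psi_j=\phi_j\ind_{E_j}$ is the probability that $j$ is a claimant, and $f=\prod_j(1-\psi_j)$ is the probability that nobody is.

We first bound the probability that a forecaster's report assigns to her being ineligible. For $l\ne j$, put $u=r_l-r_j$ and
\[
X=\|r_j-z\|_2^2-\|r_l-z\|_2^2=2\langle z-r_j,u\rangle-\|u\|_2^2.
\]
Under $\nu_{r_j}$, the coordinates of $z-r_j$ are independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma gives $\EE e^{X/2}\le1$. By Markov's inequality and a union bound,
\begin{equation}
\label{eq:inelig}
\nu_{r_j}(E_j^c)\le(n-1)e^{-\Delta/2}=(n-1)\xi^2.
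\end{equation}
Every point of $\Omega$ has mass at most $(3/4)^m\le e^{-m/4}\le\xi^2$, and $\phi_j$ is fractional at no more than one point. Therefore
\begin{equation}
\label{eq:unclaimed}
\nu_{r_j}(\phi_jf)\le\nu_{r_j}\bigl(\phi_j(1-\psi_j)\bigr)\le\nu_{r_j}(E_j^c)+\nu_{r_j}\bigl(\phi_j(1-\phi_j)\bigr)\le n\xi^2.
\end{equation}
Both \eqref{eq:inelig} and \eqref{eq:unclaimed} hold for every profile of reports.

\emph{Condition (i).} The measure $\mu_i$ depends only on $r_1,\dots,r_{i-1}$. Hence
\[
U(p)=\max\{\nu_p(\phi):0\le\phi\le1,\ \mu_i(\phi)\le\xi\},
\]
and $Q_r$ is feasible for this problem for every $r$.

\emph{Condition (ii).} Forecaster $i$ wins only if she is a claimant or nobody is, so $P_r\le\phi_i+f$. Summing \eqref{eq:unclaimed} over $j<i$ gives $\mu_i(f)\le n^2\xi^2$. Thus $\mu_i(P_r)\le\xi(1+n^2\xi)$, and $P_r/(1+n^2\xi)$ is feasible. It follows that
\begin{equation}
\label{eq:gain}
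\nu_p(P_r)\le(1+n^2\xi)U(p)\le U(p)+n^2\xi.
\end{equation}

\emph{Condition (iii).} Since $P_r\ge\psi_i\prod_{l>i}(1-\phi_l)$, we have
\[
(Q_r-P_r)_+\le\ind_{E_i^c}+\sum_{l>i}\phi_i\phi_l.
\]
For $l>i$, the measure $\mu_l$ dominates $\phi_i\nu_r$, so $\nu_r(\phi_i\phi_l)\le\mu_l(\phi_l)\le\xi$. With \eqref{eq:inelig}, this gives $\nu_r((Q_r-P_r)_+)\le2n\xi$. Using \eqref{eq:gain} at $p=r$, we get
\[
\nu_r(|P_r-Q_r|)=\nu_r(P_r-Q_r)+2\nu_r((Q_r-P_r)_+)\le n^2\xi+4n\xi\le5n^2\xi.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Feasibility.} By Lemma~\ref{lem:key} and Proposition~\ref{prop:tests}, for all reports and all $z$,
\[
0\le\sum_{i\ne b}c_i(z)\le200N^3m^2e^{-\epsilon m/16}.
\]
Put $x=\epsilon m$. Since $m\ge\epsilon^{-2}$, we have $m\le x^2$, so the right side is at most $200N^3x^4e^{-x/16}$. Since $x\ge C\log(N/\delta)$, this is at most $\gamma$ when $C$ is large. As $\sum_{i\ne b}P_i(z)=1$, the probability left for $b$ is
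\[
\gamma-(1-3\gamma)\sum_{i\ne b}c_i(z)\in[0,\gamma].
\]

\textbf{Truthfulness.} Fix $i$, her belief $p$ and the other reports, and condition on $(A_1,A_2,B)$. Under $y\sim p$, the variables $K_1$, $K_2$ and $z$ are independent, and $z$ has law $\nu_{p_B}$. We show that the report $p$ is optimal, and that it is strictly better than any $r$ with $r_B\ne p_B$.

Suppose $i\ge3$. Her report does not affect the duel. For either result of the duel, Lemma~\ref{lem:key} shows that her expected probability of winning is uniquely maximized at $r_B=p_B$.

Suppose $i\in\{1,2\}$. Let $q(r)$ be her probability of winning the duel. Let $W(r_B)$ and $W_0$ be her expected probabilities of being selected after winning and after losing it. Her utility is
\[
W_0+q(r)\bigl(W(r_B)-W_0\bigr).
\]
The value $W_0$ does not depend on $r$, because steps 4--6 do not use the loser's report. Moreover $W_0\le\gamma<2\gamma\le W(r_B)$. By Lemma~\ref{lem:key}, $W$ is uniquely maximized at $p_B$.

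Under her belief, $K_i$ is a sum of independent Bernoulli variables with means $(r_t-p_t)^2+p_t(1-p_t)$. It is stochastically smallest at $r=p$, so $q(r)\le q(p)$. Also $q(p)>0$, since under honest reporting $K_i=0$ has positive probability. This proves the claim for $i\in\{1,2\}$.

If $r\ne p$, then $r_B\ne p_B$ with positive probability. Averaging over the split gives the strict inequality required for truthfulness.

\textbf{Accuracy.} Let $X_1,\dots,X_T$ be independent with values in $[0,\frac94]$, and let $A$ be an independent, uniformly random set of $m$ indices. Hoeffding's inequality holds both for independent variables and for sampling without replacement \cite{hoeffding}. Applying each form with deviation $\epsilon/16$ gives
\[
\PP\Bigl(\Bigl|\frac1m\sum_{t\in A}X_t-\frac1T\sum_{t=1}^T\EE X_t\Bigr|>\frac\epsilon8\Bigr)\le4e^{-m\epsilon^2/648}.
\]
We may draw the duel variables and the randomized responses for all $T$ events before choosing the split. Then the inequality applies to $K_1/m$, to $K_2/m$, and to $\frac1m\sum_{t\in B}(p_{i,t}-z_t)^2$ for each $i\in[N]$. The mean of $K_j/m$ is $\err_j$ plus a constant independent of $j$. The mean of the last quantity is $\err_i$ plus a constant independent of $i$.

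For large $C$, all $N+2$ deviations are at most $\epsilon/8$ with probability at least $1-\delta/4$. On this event $\err_a\le\err_b+\epsilon/4$, and every eligible $i$ satisfies
\[
\err_i\le\min_{j\ne b}\err_j+\frac\Delta m+\frac\epsilon4\le\min_j\err_j+\frac{3\epsilon}4.
\]
Algorithm~\ref{alg:tests} always outputs an eligible forecaster, so step 6 selects one with probability at least $1-3\gamma$. The total failure probability is at most $\delta/4+3\gamma=\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:online}}
\label{app:online}

\subsection{Proof of Lemma~\ref{lem:affine}}

\begin{proof}
Integration by parts gives
\[
\mathcal C_vf(L)=-\int_0^1u\,\partial_v^2f(L-uv)\,du.
\]
Let $|A|=j$ with $1\le j\le k+1$. Apply this formula $j$ times, and then use Proposition~\ref{prop:dc} and \eqref{eq:onestep}. At every point of $\RR^N$,
\[
|\mathcal C_A\pi_i|\le2^{-j}(2j)!\,(3\eta)^{2j}e^{3\eta j}\,w_i\le j!\,(9e^{3\eta}j\eta^2)^j\,w_i,
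\]
where we used $(2j)!\le j!\,(2j)^j$. Put $\sigma=1/100$ and $\beta_j=j!\,(\sigma/T)^j$. By \eqref{eq:params}, $9e^{3\eta}j\eta^2\le\sigma/T$. The same calculation applies with one more derivative, and to $\Phi$. Thus
\begin{equation}
\label{eq:terms}
|\mathcal C_A\pi_i|\le\beta_jw_i,\qquad
|\partial_{\e_i}\mathcal C_A\pi_i|\le(2j+1)\eta\beta_jw_i,\qquad
|\mathcal C_A\Phi|\le\beta_j/\eta.
\end{equation}
We also have
\begin{equation}
\label{eq:count}
\binom Tj\beta_j\le\sigma^j,\qquad
\binom Tk\beta_{k+1}\le\frac{(k+1)\sigma^{k+1}}T\le\frac\kappa{3T}.
\end{equation}

\textbf{Part 1.} By \eqref{eq:terms} and \eqref{eq:count}, $|G_i-\pi_i|\le w_i\sum_{j\ge1}\sigma^j=w_i/99$. In particular $G_i\ge0$. Each $\mathcal C_v$ annihilates constants, so $\sum_iG_i=1$.

\textbf{Part 2.} Let $L'=L-v_s$ and $H_j=\sum_{A\not\ni s,\,|A|=j}\mathcal C_A\pi_i$. Neither the point $L'$ nor the functions $H_j$ depend on $v_s$. Pair each $A\not\ni s$ of size less than $k$ with $A\cup\{s\}$. The definition of $\mathcal C_{v_s}$ gives
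\begin{align}
G_i(V)&=\sum_{j<k}(H_j+\partial_{v_s}H_j)(L')+H_k(L'+v_s)\label{eq:dec1}\\
&=\sum_{j\le k}(H_j+\partial_{v_s}H_j)(L')-\mathcal C_{v_s}H_k(L).\label{eq:dec2}
\end{align}
The sum in \eqref{eq:dec2} is affine in $v_s$. By \eqref{eq:terms} and \eqref{eq:count}, the last term has absolute value at most $\kappa\,w_i(L)/(3T)$.

\textbf{Part 3.} Put $v_s=x\e_i$ in \eqref{eq:dec1} and differentiate in $x$. Since $k\ge1$, the term $j=0$ contributes
\[
-\eta\pi_i(L')(1-\pi_i(L'))\le-\eta w_i(L')/2.
\]
By \eqref{eq:terms}, \eqref{eq:count} and \eqref{eq:onestep}, the other terms contribute at most
\[
e^{3\eta}\,\eta\,w_i(L')\sum_{j\ge1}(2j+1)\sigma^j\le0.04\,\eta\,w_i(L').
\]
As $w_i(L')>0$, the derivative is negative.

\textbf{Part 4.} Identity \eqref{eq:dec2} also holds with $\Phi$ and $\Psi$ in place of $\pi_i$ and $G_i$. Apply it with $V=\ell_{1:t}$ and $s=t$. Since $\partial_{\ell_t}\mathcal C_A\Phi=\sum_i\ell_{t,i}\,\mathcal C_A\pi_i$, we obtain
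\[
\bigl|\Psi(\ell_{1:t})-\Psi(\ell_{1:t-1})-\langle\ell_t,G(\ell_{1:t-1})\rangle\bigr|\le\frac\kappa{3T\eta}.
\]
On the empty sequence, $\Psi=-(\log N)/\eta$. By \eqref{eq:terms} and \eqref{eq:count},
\[
\Psi(\ell_{1:T})\le\Phi(L_T)+\frac1{99\eta}\le L_T^*+\frac1{99\eta}.
\]
Summing over $t$ proves the claim.
\end{proof}

\subsection{Helper lemmas for Algorithm~\ref{alg:online}}

The next two lemmas hold for arbitrary $\ell_1,\dots,\ell_t\in[0,1]^N$ with $t\le T$.

\begin{lemma}
\label{lem:close}
We have $|\bar G_i-G_i(\ell_{1:t})|\le\kappa\,\pi_i(L_t)$ for $i\ge2$, and $|\bar G_1-G_1(\ell_{1:t})|\le\kappa$. Consequently, $M(\ell_{1:t})$ is a probability vector with $M_1\ge\gamma/4$, and its total variation distance from $G(\ell_{1:t})$ is at most $2\gamma$.
\end{lemma}

\begin{proof}
Fix $i\ge2$. The vectors $v_s$ of $V^{(i)}$ lie in $[0,3]^N$ and satisfy $\EE v_s=\ell_s$. Consider the hybrids $V^s=(v_1,\dots,v_s,\ell_{s+1},\dots,\ell_t)$. The sum of the vectors in $V^s$ is $L_t+X^s$, where $X^s=\sum_{u\le s}(v_u-\ell_u)$.

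Write $\pi=\pi(L_t)$. By Jensen's inequality,
\[
\pi_i(L_t+X^s)=\frac{\pi_ie^{-\eta X^s_i}}{\sum_j\pi_je^{-\eta X^s_j}}\le\pi_i\exp\bigl(\eta\langle\pi-\e_i,X^s\rangle\bigr).
\]
Each $\langle\pi-\e_i,v_u\rangle$ lies in $[-3,3]$. Hoeffding's lemma therefore gives
\[
\EE\,\pi_i(L_t+X^s)\le e^{9\eta^2T/2}\,\pi_i\le1.01\,\pi_i.
\]
Replacing $\ell_s$ by $v_s$ does not change the expectation of the affine term in Part 2 of Lemma~\ref{lem:affine}. Only the two remainders contribute, so
\[
|\EE G_i(V^s)-\EE G_i(V^{s-1})|\le\frac{2.02\,\kappa\,\pi_i}{3T}.
\]
Summing over $s$ gives the bound for $i$. Summing those bounds over $i\ge2$ gives the bound for forecaster $1$.

The entries of $M$ sum to one, and $\bar G_i\ge0$ for $i\ge2$. Since $\kappa\le\gamma/(5T)$, we have $M_1\ge\gamma/2-\kappa\ge\gamma/4$. Finally, $\frac12\|M-G\|_1\le\kappa+\gamma\le2\gamma$.
\end{proof}

\begin{lemma}
\label{lem:sep}
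For every $i\in[N]$ and $s\le t$, we can write
\[
M_i(\ell_{1:t})=\alpha-\lambda\,\ell_{s,i},
\]
where $\alpha$ does not depend on $\ell_{s,i}$, and $\lambda>0$ does not depend on any coordinate of $\ell_s$.
\end{lemma}

\begin{proof}
For $i\ge2$, let $g_i(v)$ be the expectation of $G_i(V^{(i)})$ when its $s$th vector is set to $v$. The function $g_i$ does not depend on $\ell_s$, and
\[
3\bar G_i=g_i\bigl(3(\ell_s-\ell_{s,1}\e_1-\ell_{s,i}\e_i)\bigr)+2g_i(0)+\ell_{s,i}\bigl(g_i(3\e_i)-g_i(0)\bigr)+\ell_{s,1}\bigl(g_i(3\e_1)-g_i(0)\bigr).
\]
The coefficient of $\ell_{s,i}$ is negative by Part 3 of Lemma~\ref{lem:affine}. The term mixed in at the output step involves only the losses of forecaster $1$. This proves the lemma for $i\ge2$.

The display also shows that $\bar G_1=1-\sum_{i\ge2}\bar G_i$ is affine in $\ell_{s,1}$, with a slope that does not depend on $\ell_s$. We may therefore compute this slope by comparing $\ell_s=\e_1$ with $\ell_s=0$. By Lemma~\ref{lem:close} and Part 3 of Lemma~\ref{lem:affine}, it is at most $2\kappa$. Hence the slope of $M_1$ is at most $2\kappa-\gamma/(2T)<0$.
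\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

\begin{proof}
The output is a probability vector by Lemma~\ref{lem:close}.

\textbf{Part 1.} Fix $i$, $t$ and a strategy of forecaster $i$. We replace her reports by honest ones, in the order $s=t,t-1,\dots,1$.

At step $s$, condition on the history before round $s$ and on her private randomness. This fixes her report $r$ in round $s$. Her reports in rounds $s+1,\dots,t$ are already honest. By belief independence, $\ell_{s+1:t}$ is independent of round $s$, and its law does not depend on $r$. In Lemma~\ref{lem:sep}, $\lambda$ is therefore independent of $\ell_{s,i}$, and the laws of $\alpha$ and $\lambda$ do not depend on $r$. Thus
\[
\EE M_i(\ell_{1:t})=\EE\alpha-(\EE\lambda)\bigl((r-p_{i,s})^2+p_{i,s}(1-p_{i,s})\bigr),\qquad\EE\lambda>0.
\]
No replacement decreases her expected selection probability. The replacement at step $s$ strictly increases it if $r\ne p_{i,s}$ with positive probability.

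\textbf{Part 2.} Combine Part 4 of Lemma~\ref{lem:affine} with the total variation bound in Lemma~\ref{lem:close}.

\textbf{Part 3.} We first estimate $M_i$ for $i\ge2$. Draw $V^{(i)}$, and let $L$ be the sum of its vectors. For each $1\le j\le\min(k,t)$, draw a uniformly random set $S_j\subseteq[t]$ of size $j$. Then
\[
\pi_i(L)+\sum_j\binom tj\,\mathcal C_{S_j}\pi_i(L)
\]
has mean $\bar G_i$, and it lies in $[0,1]$ by \eqref{eq:terms} and \eqref{eq:count}.

Each $\mathcal C_{S_j}\pi_i$ expands into $3^j$ terms. Each term is a mixed derivative in at most $j$ directions, with each direction used once. Arithmetic on polynomials in $x_1,\dots,x_j$ modulo $x_1^2,\dots,x_j^2$ computes such a derivative in $2^{O(j)}N$ operations. Since $2^k=O(T/\gamma)$, we can flip a coin of bias exactly $M_i$ in polynomial time.

We now use Bernoulli factories to sample exactly, as in \cite{dhkn}. A \emph{trial} picks $i$ uniformly from $\{2,\dots,N\}$ and flips its coin. It succeeds with probability $\rho=(1-M_1)/(N-1)$.

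Huber \cite{huber} shows the following. Given known $K\ge1$ and $\tau>0$, and a coin of unknown bias $\rho$ with $K\rho\le1-\tau$, one can flip a coin of bias exactly $K\rho$ using $O(K/\tau)$ flips in expectation. With $K=N-1$ and $\tau=\gamma/4$, this gives a coin of bias $1-M_1$.

On tails, output $1$. On heads, run fresh trials until one succeeds, and output its index. The output has law $M$. The expected number of trials is $O(N/\gamma)+(1-M_1)/\rho=O(N/\gamma)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:robust}}

\begin{proof}
Robust truthfulness is Part 1 of Theorem~\ref{thm:online} for $t=T$ and non-adaptive reports. The running time is Part 3.

The mean of $L_{T,i}/T$ is $\err_i$ plus a constant independent of $i$. By Hoeffding's inequality, all these averages are within $\epsilon/4$ of their means except with probability $2Ne^{-T\epsilon^2/8}$. In that case, every forecaster who is not $\epsilon$-optimal has $L_{T,i}>L_T^*+\epsilon T/2$.

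By Part 1 of Lemma~\ref{lem:affine} and Lemma~\ref{lem:close}, these forecasters receive total probability at most $2Ne^{-\eta\epsilon T/2}+2\gamma$. Here $\eta T=\sqrt{T/(k+1)}/40$ and $k=O(\log(T/\delta))$. Under the stated condition on $T$,
\[
2Ne^{-T\epsilon^2/8}+2Ne^{-\eta\epsilon T/2}+2\gamma\le\delta.\qedhere
\]
\end{proof}

\end{document}
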